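\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\upsi}{\underline{\psi}}

\begin{document}
\title{On the optimal rate of drift estimation for sampled reflected fractional Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A reflected Ornstein-Uhlenbeck process, driven by a fractional Brownian motion with Hurst parameter $H\neq\frac12$, is sampled with mesh $\Delta\to0$ up to time $T\to\infty$. Its regulator is not observed. For $H<\frac12$ we prove that the minimax rate for the drift parameter $\alpha>0$ is $T^{H-1}+T^{-1/2}\Delta^{H/2}$, and we construct an estimator which attains it. For every $H\ne\frac12$ we prove that the sample carries asymptotically the same information as a continuous record of the state and the regulator if and only if $T^{1-2H}\Delta^H\to0$. The main step is to show that, for $H<\frac12$, the regulator can be recovered from the sample at the rate $\Delta^{H/2}$, and no faster.
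\end{abstract}

\noindent{\it Keywords: Reflected fractional Ornstein-Uhlenbeck processes, discrete observations, minimax rate, local asymptotic normality, Skorohod regulator, total positivity.}

\noindent{\it AMS Subject Classifications:} Primary 60G22; secondary 62M09, 62C20, 90B22

\section{Introduction}
We study the estimation of the drift of a reflected fractional Ornstein-Uhlenbeck (RFOU) process from finitely many observations of its state. Lee and Song \cite{LS} proposed this process as a heavy traffic model for queues with impatient customers and correlated input, the drift parameter being the abandonment rate.

The model is as follows. Let $W$ be a fractional Brownian motion with known Hurst parameter $H\in(0,\frac12)\cup(\frac12,1)$, let $x\ge0$, and let
\begin{equation}\label{model}
X_t=x-\alpha\int_0^tX_s\,ds+W_t+L_t\ge0,\qquad t\ge0.
\end{equation}
The \emph{regulator} $L$ is continuous and nondecreasing, starts at $0$, and increases only when $X=0$. The noise intensity is known and normalized to one. We treat the ergodic case $\alpha>0$. The data are
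\begin{equation}\label{data}
X_0,X_\Delta,\dots,X_{n\Delta},\qquad \Delta=\Delta_n\to0,\quad T=n\Delta\to\infty .
\end{equation}

In \cite{LS}, the authors established Girsanov formulas for \eqref{model} and derived the maximum likelihood estimator and a sequential version of it. Both are built from continuous records of $X$ and $L$. For $H=\frac12$, maximum likelihood was studied in \cite{BWYZ} and discrete observations in \cite{HLLS}. Without reflection, the maximum likelihood estimator was analyzed in \cite{KLB}, and local asymptotic normality under continuous observation was proved in \cite{LNT} for $H>\frac12$ and in \cite{CT} for $H<\frac12$. In the latter case a nonzero stationary mean produces the fast rate $T^{H-1}$.

For $H=\frac12$, the regulator is a local time, and Jacod \cite{J} showed that local times of diffusions can be approximated from samples at the rate $\Delta^{1/4}$. Approximations of fractional local times are given in \cite{Alt,DLMP}. They do not apply to $L$, which is a running maximum and grows on a record set. The record set of $W$ has dimension $H$ \cite{BCSW}, as a consequence of Molchan's persistence exponent \cite{Mol}. Exact persistence asymptotics were recently obtained by M\"onch \cite{Mon} for $H<\frac12$, and by Hashorva and Novikov \cite{HN} for all $H$, with a polynomial error. These results concern the law of the maximum at one time. Here we need its pathwise fluctuations against an observable statistic, and therefore estimates which hold conditionally on the whole past.

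Our main results are the following. Let $H<\frac12$. There is a constant $c_H>0$ such that
\begin{equation}\label{Lhat}
\wh L_t=c_H\sum_{0\le i\Delta<t}(\Delta^H-X_{i\Delta})^+
\end{equation}
approximates $L$ at the rate $\Delta^{H/2}$, and this rate is optimal (Theorem \ref{regulator}). The minimax rate for $\alpha$ is
\begin{equation}\label{rate}
\rho_n=T^{H-1}+T^{-1/2}\Delta^{H/2},
\end{equation}
and an estimating equation based on \eqref{Lhat} attains it (Theorem \ref{minimax}). For every $H\neq\frac12$, the sample \eqref{data} is asymptotically as informative as the continuous record of $(X,L)$ if and only if
\begin{equation}\label{mesh}
T^{1-2H}\Delta^H\longrightarrow0
\end{equation}
(Theorem \ref{suff}). Thus, for $H>\frac12$, nothing is lost however slowly the mesh decreases. For $H<\frac12$, one needs $n/T^{(1-H)/H}\to\infty$, and our estimator is then asymptotically efficient. The constant $c_H$ is defined by a limit, and we have no closed form for it. For $H>\frac12$ our result concerns the local experiments, and we do not construct a global estimator.

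Section \ref{moti} explains the rate \eqref{rate} informally, and Section \ref{prelim} collects preliminaries. The regulator is estimated in Section \ref{secL} and the drift in Section \ref{secA}. Section \ref{secS} proves the criterion \eqref{mesh}. Two auxiliary lemmas are proved in the Appendix.

\section{Motivation of the sampling problem}\label{moti}
This section is heuristic and is not used in the proofs. In a queue, $X$ is the backlog and $L$ is the unused service capacity. A monitor which polls the backlog does not see the idle periods between two polls.

For $H<\frac12$ these idle periods matter. By \eqref{model}, $\alpha\int_0^TX_sds=L_T+W_T+O_P(1)$, so an observer who knows $L_T$ can estimate $\alpha$ with an error of order $T^{H-1}\ll T^{-1/2}$. About $T\Delta^{-H}$ sampling intervals contain a zero of $X$, and each conceals an increment of $L$ of order $\Delta^H$. If the errors in guessing these increments cancel like independent variables, their sum has order $(T\Delta^H)^{1/2}$. Division by $T$ gives the second term of \eqref{rate}. We must prove this cancellation without a Markov property, and we must show that the correlations of the noise allow nothing better.

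\section{Preliminaries on fractional Brownian motion and the RFOU process}\label{prelim}
Fix a nondegenerate compact interval $\Theta\subset(0,\infty)$. Positive constants $c,C$ may depend on $H$, $x$, $\Theta$ and the order of a moment, but not on $\alpha\in\Theta$, $\Delta$ or $T$. We take $\Delta$ small and $T\ge1$. The $L^p(P)$ norm is $\|\cdot\|_p$.

\subsection{Fractional Brownian motion}
We extend $W$ to the real line, and let $\F_t$ be generated by its increments before $t$. The Mandelbrot-van Ness representation provides an $(\F_t)$-Brownian motion $B$ and a constant $d_H>0$ such that, for each finite stopping time $S$,
\begin{equation}\label{mvn}
W_{S+t}-W_S=\mu_S(t)+d_H\int_0^t(t-s)^{H-\frac12}dB_{S+s},\qquad t\ge0,
\end{equation}
with $\mu_S$ measurable for $\F_S$. For $H<\frac12$ we have, by \cite{NP} and continuity in $S$,
\begin{equation}\label{pred}
\mu_S(t)=\frac{\cos\pi H}{\pi}\int_0^\infty\Big(\frac tv\Big)^{H+\frac12}\frac{W_{S-v}-W_S}{t+v}\,dv .
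\end{equation}

Let $|f|_T$ be the norm of $\int_0^\cdot f$ in the Cameron-Martin space of $W|_{[0,T]}$, with inner product $\langle\cdot,\cdot\rangle_T$. Put $w(v)=(v(1-v))^{\frac12-H}$. The fundamental martingale of \cite{NVV} is $M_T=\kappa_H^{-1}T^{1-2H}\int_0^Tw(s/T)dW_s$, where $\kappa_H=2H\Gamma(\frac32-H)\Gamma(H+\frac12)$. It satisfies $\E M_TW_t=t$ for $0\le t\le T$. Hence, with $\lambda_H=\kappa_H/\int_0^1w$,
\begin{equation}\label{fund}
\langle1,f\rangle_T=\kappa_H^{-1}T^{1-2H}\int_0^Tw(s/T)f(s)\,ds,\qquad |1|_T^2=\E M_T^2=\lambda_H^{-1}T^{2-2H}.
\end{equation}
The norm $|\cdot|_T$ is dual to $\|\int\phi\,dW\|_2=c(\int|\wh\phi(\xi)|^2|\xi|^{1-2H}d\xi)^{1/2}$. So for $H<\frac12$ and bounded $f$ with compact support in $\mathbb R$,
\begin{equation}\label{riesz}
|f|_T^2\le C\mathcal E(f,f),\qquad \mathcal E(f_1,f_2):=\iint f_1(s)f_2(t)|t-s|^{-2H}ds\,dt .
\end{equation}

Let $f$ be adapted to the natural filtration of $(W_t)_{t\ge0}$. F\"ollmer's entropy inequality (see \cite{Leh}), applied through the Volterra representation of $W|_{[0,T]}$, gives
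\begin{equation}\label{follmer}
\KL\Big(\mathrm{Law}\big(W+\textstyle\int_0^\cdot f\big)\,\Big|\,\mathrm{Law}(W)\Big)\le\tfrac12\E|f|_T^2\qquad\text{on }[0,T].
\end{equation}
Let $K_H$ be the Volterra operator, and let $\mathcal I_T(f)$ be the It\^o integral of $K_H^{-1}\int_0^\cdot f$ against the Brownian motion of this representation. Then $\E\mathcal I_T(f)^2=\E|f|_T^2$ and $\mathcal I_T(1)=M_T$. By the Girsanov theorem of \cite{LS}, the laws $P_\alpha^T$ of $(X,L)|_{[0,T]}$, $\alpha\in\mathbb R$, are equivalent, and under the parameter $\alpha$,
\begin{equation}\label{llr}
\log(dP^T_{\alpha+\delta}/dP^T_\alpha)=-\delta\,\mathcal I_T(X)-\tfrac12\delta^2|X|_T^2 .
\end{equation}
The law of the sample \eqref{data} is denoted by $P_\alpha^{(n)}$.

We also use Garsia's lemma \cite[Chapter VI]{DM}: if $(A_j)$ is adapted and nondecreasing, $A_{-1}=0$, and $\E[A_\infty-A_{j-1}|\F_j]\le\E[U|\F_j]$ for all $j\ge0$, then $\|A_\infty\|_p\le p\|U\|_p$. By discretization it applies to Lipschitz increasing processes in continuous time.

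\subsection{The stationary RFOU process}
The process $e^{\alpha t}X_t$ is the Skorohod reflection of $x+\int_0^te^{\alpha s}dW_s$. Hence two solutions with the same noise stay ordered, their distance contracts by the factor $e^{-\alpha t}$, and they coincide once the larger has hit zero. With $Y_t=\int_{-\infty}^te^{-\alpha(t-s)}dW_s$, the process
\[\bar X_t=\sup_{s\le t}\big(Y_t-e^{-\alpha(t-s)}Y_s\big),\qquad t\in\mathbb R,\]
is a stationary ergodic solution. The law of $\alpha^H\bar X_0$ does not depend on $\alpha$, so $m_\alpha:=\E\bar X_0=m_1\alpha^{-H}>0$. By Fernique's theorem, the suprema of $\bar X$ and of $X\le x+\bar X$ over intervals of length $2$ have uniformly Gaussian tails. The increments of both processes satisfy $\|X_t-X_s\|_p\le C|t-s|^H$.

\begin{lem}\label{coal}
The probability that $X$ or $\bar X$ has no zero in $[0,\ell]$ is $O(\ell^{-p})$ for every $p$. In particular, so is $P(X_\ell\ne\bar X_\ell)$.
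\end{lem}
\begin{proof}
If $X$ has no zero, then $X_t=Y_t+e^{-\alpha t}(X_0-Y_0)$ on $[0,\ell]$. Unless $X_0-Y_0>e^{\alpha\ell/2}$, this forces $\frac2\ell\int_{\ell/2}^\ell(Y_t+1)^-dt=0$. This functional has a constant positive mean. Its squared Lipschitz constant for the Cameron-Martin norm is at most $C\ell^{-1}\int_0^\ell|\E Y_0Y_t|dt$, and $|\E Y_0Y_t|\le C(1+t)^{2H-2}$ by \cite{CKM}. Gaussian concentration gives the claim. The same argument applies to $\bar X$.
\end{proof}

Next we give a covariance bound in the spirit of the Hermite rank \cite{Taq}. Let $\vartheta_t$ shift the increments of $W$ by $t$, and let $\G_\ell=\sigma(W_t:|t|\le\ell)$. Put $j_H=\lfloor1/(2-2H)\rfloor$, which is $0$ for $H<\frac12$. For an integer $p_H>j_H$, fixed in the Appendix, define
\[\|F\|_*=\|F\|_2+\sup_{\ell\ge1}\ell^{p_H}\big\|F-\E[F|\G_\ell]\big\|_2 .\]
Let $M^{(\ell)}=M_{2\ell}\circ\vartheta_{-\ell}$, so that $\E M^{(\ell)}W_t=t$ for $|t|\le\ell$. Its $j$-th Wick power $M^{(\ell)}_j$ is a $(\G_\ell)$-martingale in $\ell$, with norm $O(\ell^j)$. Summing over dyadic $\ell$, we see that for $0\le j\le j_H$ and $\|F\|_*<\infty$ the limit $\Lambda_j(F)=\lim_\ell\E FM_j^{(\ell)}$ exists, and
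\begin{equation}\label{Lam}
|\Lambda_j(F)-\E FM_j^{(\ell)}|\le C\|F\|_*\ell^{j-p_H},\qquad|\Lambda_j(F)|\le C\|F\|_* .
\end{equation}
Note that $\Lambda_0(F)=\E F$. The following lemma is proved in the Appendix.

\begin{lem}\label{cov}
(a) If $F$ is a measurable function of $(\bar X_t,W_t)_{|t|\le K}$, then $\|F\|_*\le C_K\|F\|_4$.

(b) There is $\gamma>1$ such that, if $\Lambda_j(F)=0$ for $0\le j\le j_H$, then $|\E[F\cdot F\circ\vartheta_d]|\le C\|F\|_*^2(1+d)^{-\gamma}$ for all $d\ge0$.
\end{lem}

We call $[i\Delta,(i+1)\Delta]$ the $i$-th \emph{cell}. With $h=\Delta\lceil1/\Delta\rceil\in[1,2]$, we call $I_j=[jh,(j+1)h)$ the $j$-th \emph{block}.

\begin{cor}\label{blocks}
Let $H<\frac12$. Let $F_j$ be a fixed measurable function of $X_{jh}$ and the increments of $W$ on $I_j$, and let $\bar F_j$ be obtained by using $\bar X$ instead. If $\E\bar F_0=0$ and all these variables have $L^4$ norm at most $\eps$, then $\sum_{j,k<J}|\E F_jF_k|\le CJ\eps^2$.
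\end{cor}
\begin{proof}
For the $\bar F_j$ this is Lemma \ref{cov}. Moreover $\|F_j-\bar F_j\|_2\le2\eps P(X_{jh}\ne\bar X_{jh})^{1/4}$, which is summable by Lemma \ref{coal}.
\end{proof}

\section{Estimation of the regulator}\label{secL}
In this section $H<\frac12$. We compare the chance that $W$ comes close to a new level with the chance that it crosses it (Section \ref{above}), sum over the levels (Section \ref{levels}), and then prove that the resulting rate is optimal (Section \ref{coupling}).

\subsection{Estimates on fractional Brownian motion above a level}\label{above}
Here time runs backwards, so $u>0$ is the past and $u<0$ is the future. Put
\[\beta=\tfrac98H,\qquad g_0(u)=|u|^{2H},\qquad g(u)=\min(|u|^{2H},|u|^\beta).\]
For a path $\psi$, let
\[\upsi=\min_{[-1,0]}\psi,\qquad \Xi(\psi)=1+\sup_{u\ge-1}\frac{|\psi(u)|}{(2+u)^\beta}.\]
Let $r\ge1$, and let $\omega$ be continuous on $[r,\infty)$ with $\omega(r)>0$ and $[\omega]:=1+\sup_{u\ge r}u^{-\beta}|\omega(u)|<\infty$. We set
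\begin{equation}\label{eta}
\eta=\eta(r,\omega)=[\omega]\,r^{\beta-2H},\qquad\text{so that}\quad1+|\omega|\le\eta g_0\ \text{ on }[r,\infty).
\end{equation}
For $u<r$ define
\[\Pi\omega(u)=\frac{\cos\pi H}\pi\int_r^\infty\Big(\frac{r-u}{v-r}\Big)^{H+\frac12}\frac{\omega(v)}{v-u}\,dv,\qquad Z(u)=d_H\int_0^{r-u}(r-u-s)^{H-\frac12}dB_s .\]
Note that $\Pi1=1$. Let $P_{r,\omega}$ be the law of the path $\psi$ which equals $\omega$ on $[r,\infty)$ and $\Pi\omega+Z$ on $(-\infty,r)$. By \eqref{mvn} and \eqref{pred}, this describes the reversed fractional Brownian motion given its past. With $\Omega_+=\{\psi>0\text{ on }[0,r]\}$, put
\[\mathsf a(r,\omega)=P_{r,\omega}(\Omega_+,\ \psi(0)\le1),\qquad\mathsf b(r,\omega)=P_{r,\omega}(\Omega_+,\ \upsi\le0).\]

\begin{prop}\label{ratio}
There are $c_H>0$ and $\eta_0\in(0,1)$ such that, whenever $\eta(r,\omega)\le\eta_0$,
\begin{gather}
\Big|\frac{\mathsf b(r,\omega)}{\mathsf a(r,\omega)}-c_H\Big|\le C\eta\le\frac{c_H}2,\label{r1}\\
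\E_{r,\omega}[\Xi^p;\ \Omega_+,\ \upsi\le1]\le C_p[\omega]^p\,\mathsf a(r,\omega),\qquad p\ge1.\label{r2}
\end{gather}
\end{prop}

The proof uses total positivity. The link between Green functions and totally positive Gaussian vectors is classical \cite[Chapter 13]{MR}, and it was applied to conditioned fractional Brownian motion in \cite{Mon}. Related ratio estimates without a prescribed past, and the shift by $|u|^{2H}$, appear in \cite{HN}.

Let $G$ be the covariance of $Z$. Up to a constant, $G$ is the Green function of the symmetric $(1+2H)$-stable process killed on leaving $(-\infty,r)$, and $\Pi$ is its exit distribution \cite{Ray}. Let $\mathbb T\subset(-\infty,r)$ be a finite set containing $0$, and let $Q=(G|_{\mathbb T\times\mathbb T})^{-1}$. The stable process has local times, and $-Q$ is a positive multiple of the generator of its trace on $\mathbb T$. So the off-diagonal entries of $Q$ are nonpositive. Call a continuous function $f$ on $(-\infty,r]$ \emph{excessive} if $Qf\ge0$ for all such $\mathbb T$. If $0\le\omega\le Cg_0$, then $\Pi\omega$ is excessive, because it is a nonnegative supermartingale along the killed process.

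We claim that
\begin{equation}\label{ghat}
\Pi g_0=g_0+2G(\cdot,0)=:\wh g_0 .
\end{equation}
Take for $\psi$ a two-sided fractional Brownian motion. Then $\psi-\Pi\psi$ has the law of $Z$ and is independent of the increments on $[r,\infty)$. Hence, for $v>r$,
\[2G(u,0)=2\E\big[(\psi-\Pi\psi)(u)\,(\psi(0)-\psi(v))\big]=\Pi g_0(u)-g_0(u)+\Pi\big(|u-v|^{2H}-|\cdot-v|^{2H}\big)(u).\]
Since $2H<1$, the last term vanishes as $v\to\infty$ by dominated convergence. This proves \eqref{ghat}.

The function $\wh g:=g+2G(\cdot,0)$ is also excessive. Indeed, $g$ is a concave increasing function of $g_0$. So for $u\ne0$ there are $s_1,s_2\ge0$ such that $g\le s_1+s_2g_0$, with equality at $u$. It follows that $Qg(u)\ge s_1Q1(u)+s_2Qg_0(u)\ge0$. In the same way, $Qg(0)\ge Qg_0(0)\ge-2$.

Let $e=G(\cdot,0)/G(0,0)$, which is the probability that the killed process hits $0$. Put $Z^0=Z-Z(0)e$ and $\Pi^0\omega=\Pi\omega-\Pi\omega(0)e$. The kernel $\Pi^0$ is nonnegative and has mass $1-e$, and $\Pi^0g_0=g_0$ by \eqref{ghat}. Jensen's inequality and \eqref{eta} give
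\begin{equation}\label{max}
|\Pi^0\omega|\le[\omega]g,\qquad|\Pi^0\omega|\le\eta g_0,\qquad1-e\le r^{-2H}g_0 .
\end{equation}
A two-sided fractional Brownian motion is the sum of $Z^0$ and an independent process. By Anderson's inequality, $\sup_{-1\le u<r}|Z^0(u)|/(2+u)^\beta$ has Gaussian tails uniformly in $r$, and there is a constant $A_0$ such that
\begin{equation}\label{half}
P\big(|Z^0|<\tfrac12+A_0g\text{ on }[0,r]\big)\ge\tfrac12 .
\end{equation}

Let $m$ be continuous on $(-\infty,r]$ with $m(r)>0$, and let $\psi=m+Z$. Given $\psi(0)=y>0$, this path equals $m-m(0)e+ye+Z^0$, and $\Omega_+$ has positive probability by the Gaussian support theorem. Let $\nu_{m,y}$ be the law of $\psi$ given $\psi(0)=y$ and $\Omega_+$. Let $q_m(y)$ be the density of $\psi(0)$ at $y$ times $P(\Omega_+|\psi(0)=y)$. We write $\preceq$ for stochastic order, and $\nu+f$ for the translate of $\nu$ by $f$.

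\begin{lem}\label{compare}
(a) If $f$ is excessive and $y\le y'$, then $\nu_{m,y}\preceq\nu_{m+f,y'}$. Moreover $q_{m+f}/q_m$ is nondecreasing.

(b) Let $f\ge0$ be continuous with $f(0)=0$, and let $\wh f=f+2AG(\cdot,0)$ with $A\ge0$. Then $\nu_{m+\wh f,y}\preceq\nu_{m,y}+f$, and $\exp(-2Ay)q_{m+\wh f}(y)/q_m(y)$ is nonincreasing.
\end{lem}
\begin{proof}
First restrict the paths, and the constraint in $\Omega_+$, to a finite set $\mathbb T$. By the signs of $Q$, the Gaussian density is multivariate totally positive of order two, and it remains so on a product of half-lines. By \cite{KR}, the conditional laws of such a density given $\psi(0)=y$ are associated and increase stochastically with $y$.

Adding $f$ to the mean multiplies the density by a constant times $\exp\langle Qf,\psi\rangle$. In (a) this function is increasing, which gives both claims. In (b), adding $2AG(\cdot,0)$ multiplies the density by a constant times $\exp(2A\psi(0))$, so we may take $A=0$. The law $\nu_{m+f,y}-f$ is that of $m+Z$, pinned at $y$ and conditioned to exceed $-f$ on $[0,r]$. Under it, the increasing event $\Omega_+$ has probability $q_m(y)/q_{m+f}(y)$, and conditioning on $\Omega_+$ gives $\nu_{m,y}$. This proves (b).

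Now let $\mathbb T$ increase to a dense set. The constraints decrease to $\Omega_+$ up to a null set. Indeed, the pinned path is positive at $0$ and $r$, and disintegration along a Cameron-Martin direction which is positive on $(0,r)$ shows that its minimum on $[0,r]$ has no atom at $0$. All the claims therefore pass to the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ratio}]
In the first three steps we assume only $r\ge2$ and $\eta\le1$. Put $m=\Pi\omega$ and $\bar q_m=q_m/q_m(1)$.

{\bf Step 1: tails.} Let $A=A_0+[\omega]$ and $f=A(1+\wh g)$. By Lemma \ref{compare}(a), $\nu_{m,y}\preceq\nu_{m+f,y+1}$. The path with mean $m+f$, pinned at $y+1$, is
\[\Pi^0\omega+A(1-e)+Ag+(y+1)e+Z^0\ \ge\ 1+A_0g+Z^0 .\]
By \eqref{half}, conditioning it on $\Omega_+$ at most doubles probabilities. In the other direction, association shows that $\nu_{m,y}$ dominates the law of $\Pi^0\omega+ye+Z^0$. By \eqref{max}, on $[-1,0]$ we have $|\Pi^0\omega|\le1$ and $e\ge1-2^{-2H}$. These two comparisons and \eqref{max} give
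\begin{equation}\label{tails}
\int\Xi^p\,d\nu_{m,y}\le C_p([\omega]+y)^p,\qquad\nu_{m,y}(\upsi\le1)\le C\exp(-cy^2).
\end{equation}

{\bf Step 2: the constant past $\omega\equiv1$.} Here $m\equiv1$, and both factors of $q_1$ are nondecreasing on $(0,1]$. For $y'\in[\frac12,1]$ and $y\ge y'$, Lemma \ref{compare}(a) gives
\[\frac{q_1(y)}{q_1(y')}\le\frac{q_{1+A_0\wh g}(y)}{q_{1+A_0\wh g}(y')}=\exp(2A_0(y-y'))\frac{q_{1+A_0g}(y)}{q_{1+A_0g}(y')}\le C\exp(2A_0y).\]
The last step uses \eqref{half}, and the fact that $\psi(0)$ has mean $1$ and variance bounded below. Thus
\begin{equation}\label{qref}
\bar q_1(y)\le C\exp(Cy)\quad(y>0),\qquad\bar q_1\ge c\quad\text{on }[\tfrac12,1].
\end{equation}

{\bf Step 3: a change of the past.} By \eqref{eta} and \eqref{ghat}, both functions $\eta\wh g_0\pm(m-1)$ are excessive. Lemma \ref{compare} shows that $\nu_{m,y}\preceq\nu_{1+\eta\wh g_0,y}\preceq\nu_{1,y}+\eta g_0$, and that $\exp(-2\eta y)q_m(y)/q_1(y)$ is nonincreasing. The roles of $m$ and $1$ can be exchanged, so
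\begin{equation}\label{sandwich}
\nu_{1,y}-\eta g_0\preceq\nu_{m,y}\preceq\nu_{1,y}+\eta g_0,\qquad\Big|\log\frac{\bar q_m(y)}{\bar q_1(y)}\Big|\le2\eta|y-1| .
\end{equation}
Given $\psi|_{[0,\infty)}$, the path $t\mapsto\psi(-t)$ is a known function plus an independent copy of $d_H\int_0^t(t-s)^{H-\frac12}dB_s$. The function $t^{2H}=c\int_0^t(t-s)^{H-\frac12}s^{H-\frac12}ds$ lies in the Cameron-Martin space of this process on $[0,1]$. The Cameron-Martin formula, the Cauchy-Schwarz inequality and \eqref{sandwich} yield
\[|\nu_{m,y}(\upsi\le0)-\nu_{1,y}(\upsi\le0)|\le C\eta\,\nu_{1,y}(\upsi\le0)^{1/2}\le C\eta\exp(-cy^2).\]
Under $\nu_{1,y}$ with $y\le1$, the same decomposition and \eqref{tails} show that $\psi(-1)$ is the sum of a variable bounded in $L^1$ and an independent normal variable with fixed variance. Hence $\nu_{1,y}(\upsi\le0)\ge c$. Now
\[R(r,\omega):=\frac{\mathsf b(r,\omega)}{\mathsf a(r,\omega)}=\frac{\int_0^\infty\bar q_m(y)\,\nu_{m,y}(\upsi\le0)\,dy}{\int_0^1\bar q_m(y)\,dy}.\]
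The preceding bounds give
\begin{equation}\label{Rlip}
c\le R(r,1)\le C,\qquad|R(r,\omega)-R(r,1)|\le C\eta .
\end{equation}
They also give $\mathsf a(r,\omega)\ge cq_m(1)$ and $\bar q_m(y)\le C\exp(Cy)$. So \eqref{r2} follows from \eqref{tails} by the Cauchy-Schwarz inequality.

{\bf Step 4: the limit.} Let $r'>r$ be large. Under $P_{r',1}$, the law of $\psi$ given $\omega'=\psi|_{[r,\infty)}$ is $P_{r,\omega'}$. This follows from the strong Markov identity $G_{r'}=G_r+\Pi_rG_{r'}$, where the index shows the endpoint. Put $\eta'=\eta(r,\omega')\le C\Xi r^{\beta-2H}$. Use \eqref{Rlip} on $\{\eta'\le1\}$, and bound the indicator of $\{\eta'>1\}$ by $\eta'$. Together with \eqref{r2}, this gives
\[|\mathsf b(r',1)-R(r,1)\mathsf a(r',1)|\le C\,\E_{r',1}[\eta';\ \Omega_+,\ \upsi\le1]\le Cr^{\beta-2H}\mathsf a(r',1).\]
Thus $c_H:=\lim_{r\to\infty}R(r,1)$ exists in $(0,\infty)$, and $|R(r,1)-c_H|\le Cr^{\beta-2H}\le C\eta$. A small $\eta_0$ forces $r$ to be large, and \eqref{r1} follows from \eqref{Rlip}.
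\end{proof}

\subsection{Summation over the levels}\label{levels}
For $z\ge0$ let $\tau_z=\inf\{t\ge0:W_t=-z\}$, which is finite a.s. For $z>0$, call an integer $0\le i<\tau_z$ a \emph{visit} to $z$ if $z+W_i\le1$, and let $N_z$ be the number of visits. Put $\psi_i(u)=z+W_{i-u}$ and
\[V_z=\{0\le i<\tau_z:\upsi_i\le1\},\qquad\Xi_z=\max_{i\in V_z}\Xi(\psi_i).\]
The set $V_z$ contains all the visits and the index $\lceil\tau_z\rceil-1$.

\begin{lem}\label{mixing}
For every $p\ge1$, and uniformly over $\F_0$-measurable $z>0$, we have $\|\Xi_z\|_p+\|N_z\|_p\le C$. If $d$ is a constant with $2\le d\le z$, then
\[\big\|\E[c_HN_z-1\,|\,\F_{\tau_{z-d}}]\big\|_p\le Cd^{-3/5}.\]
\end{lem}
\begin{proof}
Let $S\ge0$ be a stopping time, and work on $\{S<\tau_z\}$. Put $y=z+W_S$ and $D_S=1+\sup_{v\ge0}|W_{S-v}-W_S|/(1+v)^\beta$. For $r=i-S\ge1$, the law of $\psi_i$ given $\F_S$ is some $P_{r,\omega}$ with $[\omega]\le D_S+yr^{-\beta}$. Here $\mathsf a(r,\omega)$ is the conditional probability that $i$ is a visit, and $\mathsf b(r,\omega)$ is that of $\{i<\tau_z\le i+1\}$. The latter probabilities sum to at most one.

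Let $r_0\ge1$ be $\F_S$-measurable, with $\eta_*:=(D_S+yr_0^{-\beta})r_0^{\beta-2H}\le\eta_0$. Let $N'$ count the visits $i\ge S+r_0$. Summing Proposition \ref{ratio} over $i$ gives
\begin{gather}
\big|c_H\E[N'|\F_S]-P(\tau_z>\lceil S+r_0\rceil\,|\,\F_S)\big|\le C\eta_*,\label{s1}\\
\E\Big[\sum_{i\in V_z,\ i\ge S+r_0}\Xi(\psi_i)^p\,\Big|\,\F_S\Big]\le C(D_S+yr_0^{-\beta})^p.\label{s2}
\end{gather}
We apply these bounds three times. Write $r_S=(2D_S/\eta_0)^{1/(2H-\beta)}$.

First take $S=0$ and $r_0=\max(z^{1/\beta},r_S)$. The indices $i\ge r_0$ in $V_z$ are covered by \eqref{s2}. Fix $\beta'\in(H,\beta)$, and let $U=1+\sup_{t\in\mathbb R}|W_t|/(1+|t|)^{\beta'}\ge D_0$, which has all moments. If $V_z$ contains some $i<r_0$, then $z-1\le U(2+r_0)^{\beta'}$. This implies $z+r_0\le CU^C$, and hence $\Xi(\psi_i)\le CU^C$. So $\|\Xi_z\|_p\le C$. We note that $D_S\le C\Xi_z$ when $S$ is a visit or $S=\tau_z$.

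Next let $S$ be the first visit at or after a given integer $j$, if there is one, and let $r_0=r_S$. By \eqref{s1}, the expected number of visits from $S$ on, given $\F_S$, is at most $r_S+C\le C\Xi_z^C$. Garsia's lemma gives $\|N_z\|_p\le C$.

Finally take $S=\tau_{z-d}$ and $r_0^\beta=d^{9/10}$. Then $y=d$, and $D_S$ has bounded moments. Since $(2H-\beta)/\beta=7/9$,
\[\eta_*=(D_S+d^{1/10})d^{-7/10}\le2D_Sd^{-3/5}.\]
By \eqref{mvn} and \eqref{pred}, $\sup_{t\ge0}|W_{S+t}-W_S|/(1+t)^\beta$ also has bounded moments. So the events $\{\eta_*>\eta_0\}$ and $\{\min_{[S,S+r_0+1]}(z+W)\le1\}$ have probabilities smaller than any power of $d$. Outside the second one, $N_z=N'$ and $\tau_z>\lceil S+r_0\rceil$. The last claim follows from \eqref{s1} and the moment bound for $N_z$.
\end{proof}

We return to the RFOU process. Let $a_i=(\Delta^H-X_{i\Delta})^+$, and let $o_i$ be the oscillation of $X-L$ on the $i$-th cell.

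\begin{prop}\label{block}
Let $[s,s+h)$ be a block. For every $p\ge1$, and for both $X$ and $\bar X$,
\begin{gather}
\Big\|\sup_{s\le t\le s+h}\big|(\wh L_t-\wh L_s)-(L_t-L_s)\big|\Big\|_p\le C\Delta^{H/2},\label{b1}\\
\Big\|\sum_{i,j}\frac{a_ia_j}{(1+|i-j|)^{2H}}+\sum_ia_io_i\Big\|_p\le C\Delta^H,\label{b2}
\end{gather}
where the sums run over the cells of the block. In particular $\|\sum_ia_i\|_p\le C$.
\end{prop}
\begin{proof}
We first remove the drift. By \eqref{mvn}, subtracting $\alpha\int_s^\cdot X$ from $W$ on the block amounts to subtracting $\int_s^\cdot u_t\,dt$ from $B$, where $u_t=c\alpha\int_s^t(t-v)^{-\frac12-H}X_vdv$. The supremum of $|u|$ on the block has uniformly Gaussian tails. So the Girsanov density $\mathcal D$ has mean one, by Novikov's criterion on short subintervals, and $\E\mathcal D^{-\eps}\le C$ for some $\eps>0$. By H\"older's inequality it suffices to prove the bounds, for all $p$, under the new measure.

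After a shift and a rescaling we may therefore assume that the mesh is $1$, that the block is $[0,k)$ with $k=h/\Delta$, and that $X=x_0+W+L$ with an $\F_0$-measurable $x_0\ge0$. The required bounds become $Ck^{H/2}$ and $Ck^H$.

For $z>x_0$ we have $i<\tau_z$ exactly when $z>x_0+L_i$. Therefore $(1-X_i)^+$ is the Lebesgue measure of the set of $z>x_0$ to which $i$ is a visit, and
\begin{equation}\label{coarea}
\int_0^{L_t}N_{x_0+v}\,dv\le\sum_{i<t}(1-X_i)^+\le\int_0^{L_t+1}N_{x_0+v}\,dv .
\end{equation}
Put $\zeta_v=c_HN_{x_0+v}-1$ and $\mathcal A_v=\F_{\tau_{x_0+v^+}}$, and write
\[\zeta_v=\E[\zeta_v|\mathcal A_0]+\big(\zeta_v-\E[\zeta_v|\mathcal A_{v-1}]\big)+\sum_{j\ge0}\big(\E[\zeta_v|\mathcal A_{v-2^j}]-\E[\zeta_v|\mathcal A_{v-2^{j+1}}]\big).\]
Integrate over an interval of length $R$, and take $p>2$. By Lemma \ref{mixing}, the first term has $L^p$ norm at most $C(1+v)^{-3/5}$, so it contributes $O(\sqrt R)$. The $j$-th summand has norm $O(2^{-3j/5})$. Its integrals over consecutive intervals of length $2^{j+1}$ form two interlaced martingale difference sequences. By Burkholder's inequality it contributes $O(2^{-3j/5}(2^jR)^{1/2})$, which is summable in $j$. The second term is treated in the same way. So the integral has norm $O(\sqrt R)$, and dyadic chaining gives
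\[\Big\|\sup_{R'\le R}\Big|\int_0^{R'}\zeta_v\,dv\Big|\Big\|_p\le C\sqrt R .\]
The variable $k^{-H}L_k\le k^{-H}\max_{[0,k]}|W|$ has Gaussian tails. Split according to its dyadic size and apply the Cauchy-Schwarz inequality. This shows that the last norm is $O(k^{H/2})$ when $R$ is replaced by $L_k+1$. Now \eqref{coarea} proves \eqref{b1}.

If $i\le j$ are visits to $z$ and $z'$ respectively, then $|z-z'|\le1+|z'+W_i|\le1+\Xi_{z'}(2+j-i)^\beta$. Since $2H/\beta=16/9$,
\[(1+|i-j|)^{-2H}\le C\,\Xi_z^2\,\Xi_{z'}^2(1+|z-z'|)^{-16/9}.\]
The last kernel is integrable. Writing each $a_i$ as an integral over levels and using Young's inequality, we bound the first sum in \eqref{b2} by $C\int_{x_0}^{x_0+L_k+1}N_z^2\Xi_z^4dz$. The second sum obeys the same bound, because $o_i\le C\Xi_z$ at a visit to $z$. By Lemma \ref{mixing} and the same splitting, this integral has norm $O(k^H)$.
\end{proof}

\subsection{A coupling which preserves the sample}\label{coupling}
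We now change the regulator without changing any observation. Fix $\lambda,\delta\in[0,1]$. Let $X'$ be the Skorohod reflection of $X-L+\xi$, with regulator $L'$. Here $\xi_0=0$, and on the $i$-th cell the derivative $\dot\xi$ equals
\begin{itemize}
\item $-3\lambda a_i/\Delta$ on the first third;
\item $0$ on the middle third;
\item $3\lambda a_i/\Delta$ on the last third until $X'=X$, and $0$ afterwards.
\end{itemize}
Suppose that $X'=X$ at the start of the cell. Monotonicity of the Skorohod map gives $0\le X-X'\le\lambda a_i$ on the first two thirds. On the last third, $L$ is constant while $X>X'$, so the gap closes at speed at least $3\lambda a_i/\Delta$. By induction,
\begin{equation}\label{same}
X'_{i\Delta}=X_{i\Delta}\quad\text{for all }i.
\end{equation}
Over the $i$-th cell, $L'-L$ and $-\xi$ have the same increment, which lies in $[0,\lambda a_i]$. If $X$ has a zero in the middle third, the two paths merge there, and this increment equals $\lambda a_i$.

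The pair $(X',L')$ solves \eqref{model} with parameter $\alpha+\delta$ and noise $W+\int_0^\cdot f$, where
\begin{equation}\label{f}
f=\dot\xi+\delta X-(\alpha+\delta)(X-X').
\end{equation}
This process is adapted, and $|f-\delta X|\le C\lambda a_i/\Delta$ on the $i$-th cell. The integral of $|t-s|^{-2H}$ over the product of cells $i$ and $j$ is at most $C\Delta^{2-2H}(1+|i-j|)^{-2H}$. So Proposition \ref{block} gives, for each block $I$,
\begin{equation}\label{cost}
\E\,\mathcal E(|f|1_I,|f|1_I)\le C(\delta^2+\lambda^2\Delta^{-H}),\qquad\Big\|\int_I|f|\Big\|_4\le C(\delta+\lambda).
\end{equation}
The construction and these bounds apply to $\bar X$ as well.

\begin{lem}\label{hidden}
Let $t_\Delta=\Delta\lfloor1/\Delta\rfloor$. For both $X$ and $\bar X$, we have $\E(L'_{t_\Delta}-L_{t_\Delta})\ge c\lambda$.
\end{lem}
\begin{proof}
All sums run over the cells in $[0,t_\Delta]$. Since $L_1\ge(-X_0-W_1)^+$, the bound \eqref{b1} gives $\E\sum a_i\ge c$. Let $[s_i,t_i]$ be the middle third of the $i$-th cell, and put $U_i=\Delta^{-H}(X_{s_i}+W_{t_i}-W_{s_i})$. The drift is nonpositive, so $U_i<0$ forces a zero in $[s_i,t_i]$.

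When $a_i>0$ we have $|U_i|\le C(1+\Delta^{-H}o_i)$. Hence $\E\sum a_i|U_i|\le C$ by \eqref{b2}, and the same holds with $U_i'=\E[U_i|\F_{s_i}]$ in place of $U_i$. By Markov's inequality, $\E\sum a_i1_{\{U_i'\le K\}}\ge c$ for a large constant $K$. By \eqref{mvn}, $U_i-U_i'$ is independent of $\F_{s_i}$ and has a fixed nondegenerate normal law. Thus $\E\sum a_i1_{\{U_i<0\}}\ge c$.
\end{proof}

\begin{thm}[Optimal recovery of the regulator]\label{regulator}
Let $H<\frac12$. For every $p\ge1$,
\[\Big\|\sup_{0\le t\le1}|\wh L_t-L_t|\Big\|_p\le C\Delta^{H/2}.\]
Even if $\alpha$ is known, there are no functions $\tilde L^\Delta$ of $(X_{i\Delta})_{i\Delta\le1}$ such that $\tilde L^\Delta-L_1=o_P(\Delta^{H/2})$ along a sequence $\Delta\to0$.
\end{thm}
\begin{proof}
The first claim is \eqref{b1}. For the second, use the coupling with $\delta=0$ and $\lambda=\Delta^{H/2}$, keeping $\xi$ constant after $t_\Delta$. By \eqref{riesz}, \eqref{follmer} and \eqref{cost}, the law of the new noise on $[0,1]$ has bounded entropy relative to that of $W$. So events whose probability tends to zero under the old noise have the same property under the new one. If $\tilde L^\Delta-L_1=o_P(\lambda)$, then \eqref{same} gives $\tilde L^\Delta-L_1'=o_P(\lambda)$, and hence $L_1'-L_1=o_P(\lambda)$. But $(L_1'-L_1)/\lambda$ is bounded in $L^2$ and has mean at least $c$, by Lemma \ref{hidden}. This is a contradiction.
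\end{proof}

\section{Parameter estimation for the sampled RFOU}\label{secA}
We continue to assume $H<\frac12$. We construct the estimator (Section \ref{est}), bound the information in the sample (Section \ref{ent}), and deduce the minimax rate (Section \ref{mm}).

\subsection{The estimator and its expansion}\label{est}
For $\theta>0$ define the deterministic centering
\[b_\Delta(\theta)=\E_\theta\big[c_H\Delta^{-1}(\Delta^H-\bar X_0)^+-\theta\bar X_0\big].\]
Put $w_i=w(i/n)$ and
\[\Psi_n(\theta)=\frac1n\sum_{i=0}^{n-1}w_i\Big[c_H\Delta^{-1}(\Delta^H-X_{i\Delta})^+-\theta X_{i\Delta}-b_\Delta(\theta)\Big].\]
The estimator $\wh\alpha_n$ is the smallest minimizer of $|\Psi_n|$ on $\Theta$.

\begin{prop}\label{upper}
Uniformly in $\alpha\in\Theta$, we have $\wh\alpha_n-\alpha=O_P(\rho_n)$. If \eqref{mesh} holds and $\alpha$ is interior to $\Theta$, then
\begin{equation}\label{expansion}
T^{1-H}(\wh\alpha_n-\alpha)=-\lambda_Hm_\alpha^{-1}T^{H-1}M_T+o_P(1).
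\end{equation}
\end{prop}
\begin{proof}
Write $\nabla_i$ for the increment over the $i$-th cell, and put
\[\eps_i=c_Ha_i-\alpha\Delta X_{i\Delta}-\Delta b_\Delta(\alpha)-\Big(\nabla_iL-\alpha\int_{i\Delta}^{(i+1)\Delta}X_sds\Big).\]
The bracket equals $\nabla_iX-\nabla_iW$, so $\eps_i$ is centered for the stationary solution. By \eqref{b1} and the increment bound for $X$, the partial sums of $\eps_i+\Delta b_\Delta(\alpha)$ within a block have $L^4$ norm $O(\Delta^{H/2})$. Taking stationary expectations gives $b_\Delta(\alpha)=O(\Delta^{H/2})$. Corollary \ref{blocks} then shows that $\|\sum_{i<k}\eps_i\|_2\le C(T\Delta^H)^{1/2}$ for all $k\le n$.

We have $T\Psi_n(\alpha)=\sum w_i(\eps_i+\nabla_iX-\nabla_iW)$. Since $w$ has bounded variation, summation by parts gives the following bounds in $L^2$:
\[\sum w_i\eps_i=O\big((T\Delta^H)^{1/2}\big),\qquad\sum w_i\nabla_iX=O(1),\qquad\sum w_i\nabla_iW=\int_0^Tw(s/T)dW_s+O(\Delta^H).\]
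Therefore
\begin{equation}\label{Psi}
\big\|\Psi_n(\alpha)+\kappa_HT^{2H-2}M_T\big\|_2\le C(T^{-1/2}\Delta^{H/2}+T^{-1}).
\end{equation}

Next we show that the Lipschitz constant of $b_\Delta$ on $\Theta$ tends to zero. The function $\Phi(y)=\E_1(y-\bar X_0)^+$ is convex, and scaling gives
\[b_\Delta(\theta)=\theta^{1-H}\phi(\theta\Delta),\qquad\phi(t):=c_Ht^{-1}\Phi(t^H)-m_1=b_t(1).\]
We know that $\phi(t)\to0$ as $t\downarrow0$, that is, $c_H\Phi(y)\sim m_1y^{1/H}$. By the monotone density theorem, the right derivative satisfies $c_H\Phi'(y)\sim H^{-1}m_1y^{1/H-1}$. So $t\phi'(t)\to0$, which proves the claim.

By Corollary \ref{blocks} and summation by parts, $n^{-1}\sum w_iX_{i\Delta}\to m_\alpha\kappa_H/\lambda_H$ in $L^2$. Hence, uniformly in $\theta,\alpha\in\Theta$,
\[\Psi_n(\theta)-\Psi_n(\alpha)=-(\theta-\alpha)\big(m_\alpha\kappa_H/\lambda_H+o_P(1)\big).\]
Since $|\Psi_n(\wh\alpha_n)|\le|\Psi_n(\alpha)|$, the first assertion follows from \eqref{Psi} and \eqref{fund}. For interior $\alpha$, we have $\Psi_n(\wh\alpha_n)=0$ with probability tending to one. Under \eqref{mesh}, the right side of \eqref{Psi} is $o(T^{H-1})$, and \eqref{expansion} follows.
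\end{proof}

\subsection{An entropy bound for the sample}\label{ent}
Apply the coupling of Section \ref{coupling} to $\bar X$, and put $\pi_0=-h^{-1}\E\xi_h$ and $\pi_1=h^{-1}\E\int_0^h(\bar X-\bar X')$. These numbers do not depend on $\delta$. By Lemma \ref{hidden} and Proposition \ref{block},
\begin{equation}\label{pis}
c\lambda\le\pi_0\le C\lambda,\qquad0\le\pi_1\le C\lambda\Delta .
\end{equation}
The stationary mean of \eqref{f}, averaged over a block, is
\[\bar f=\delta(m_\alpha-\pi_1)-\pi_0-\alpha\pi_1 .\]

\begin{lem}\label{entropy}
For the solution started at $x$, we have $\E|f-\bar f|_T^2\le CT(\delta^2+\lambda^2\Delta^{-H})$. Moreover,
\begin{equation}\label{KL}
2\KL\big(P_\alpha^{(n)}\,\big|\,P^{(n)}_{\alpha+\delta}\big)\le\lambda_H^{-1}\bar f^2T^{2-2H}+C|\bar f|(\delta+\lambda)T^{\frac32-2H}+CT(\delta^2+\lambda^2\Delta^{-H}).
\end{equation}
\end{lem}
\begin{proof}
Let $f_j=(f-\bar f)1_{I_j}$, $F_j=\int f_j$ and $J=\lceil T/h\rceil$. By \eqref{cost} and Corollary \ref{blocks},
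\begin{equation}\label{FF}
\sum_{j,k<J}|\E F_jF_k|\le CT(\delta+\lambda)^2 .
\end{equation}
For $|j-k|\le1$, the form $\mathcal E$ being positive definite, \eqref{cost} gives $|\E\,\mathcal E(f_j,f_k)|\le C(\delta^2+\lambda^2\Delta^{-H})$. For $|j-k|\ge2$, the kernel of $\mathcal E$ on $I_j\times I_k$ equals $(h|j-k|)^{-2H}+O(|j-k|^{-1-2H})$, so
\[|\E\,\mathcal E(f_j,f_k)|\le|\E F_jF_k|+C(\delta+\lambda)^2|j-k|^{-1-2H}.\]
Summing over $j,k<J$ and using \eqref{riesz} proves the first claim.

By \eqref{FF} and \eqref{cost}, $\|\int_0^s(f-\bar f)\|_2\le C(\delta+\lambda)\sqrt T$ for $s\le T$. Integration by parts in \eqref{fund} gives $\E|\langle1,f-\bar f\rangle_T|\le C(\delta+\lambda)T^{3/2-2H}$. So $\E|f|_T^2$ is bounded by the right side of \eqref{KL}. Finally, consider the map which solves \eqref{model} with parameter $\alpha+\delta$ and then takes the sample. It sends the law of $W$ to $P^{(n)}_{\alpha+\delta}$ and, by \eqref{same}, the law of $W+\int_0^\cdot f$ to $P^{(n)}_\alpha$. A measurable map cannot increase relative entropy, so \eqref{KL} follows from \eqref{follmer}.
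\end{proof}

\subsection{The minimax rate}\label{mm}
\begin{thm}[Minimax rate]\label{minimax}
Let $H<\frac12$, $\Delta\to0$, $T\to\infty$, and $\rho_n=T^{H-1}+T^{-1/2}\Delta^{H/2}$. Then
\[\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\alpha\in\Theta}P_\alpha^{(n)}\big(|\wh\alpha_n-\alpha|>K\rho_n\big)=0 .\]
There is $c>0$ such that, with the infimum taken over all functions $\tilde\alpha_n$ of the sample,
\[\liminf_{n\to\infty}\inf_{\tilde\alpha_n}\sup_{\alpha\in\Theta}P_\alpha^{(n)}\big(|\tilde\alpha_n-\alpha|>c\rho_n\big)\ge\tfrac14 .\]
\end{thm}
\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound, fix an interior point $\alpha$ and a small $\eps>0$. If the first term of $\rho_n$ is the larger one, take $\lambda=0$ and $\delta=\eps T^{H-1}$. Otherwise take $\lambda=\eps T^{-1/2}\Delta^{H/2}$ and $\delta=(\pi_0+\alpha\pi_1)/(m_\alpha-\pi_1)$, so that $\bar f=0$. In both cases \eqref{pis} gives $c\eps\rho_n\le\delta\le C\eps\rho_n$, and the right side of \eqref{KL} is at most $C\eps^2$.

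For small $\eps$, Pinsker's inequality bounds the total variation distance between $P_\alpha^{(n)}$ and $P_{\alpha+\delta}^{(n)}$ by $\frac12$. Under one of these two laws, any estimator therefore errs by at least $\delta/2$ with probability at least $\frac14$.
\end{proof}

\begin{rem}
Suppose that $L$ is also recorded at the sampling times. Replace $c_Ha_i$ by $\nabla_iL$ and $b_\Delta$ by $0$ in $\Psi_n$. The proof of Proposition \ref{upper} then gives the error $O_P(T^{H-1}+T^{-1/2}\Delta^H)$. This is $o_P(\rho_n)$ when $T^{1-2H}\Delta^H\to\infty$. So the second term of $\rho_n$ is caused by the missing regulator, and not by sampling alone.
\end{rem}

\section{Asymptotic sufficiency of the sample}\label{secS}
We now allow every $H\neq\frac12$. Put $\varphi_T=T^{H-1}$ if $H<\frac12$, and $\varphi_T=T^{-1/2}$ if $H>\frac12$. A sequence of experiments is \emph{locally asymptotically normal} (LAN) at $\alpha$ with information $I$ if, for each $u\in\mathbb R$, the log-likelihood ratio of $\alpha+u\varphi_T$ to $\alpha$ equals $uS_n-\frac12u^2I+o_P(1)$, where $S_n\overset{\mathcal L}\longrightarrow N(0,I)$ under $\alpha$.

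\begin{thm}[The sharp mesh condition]\label{suff}
Let $H\in(0,\frac12)\cup(\frac12,1)$, $\Delta\to0$ and $T\to\infty$, and let $\alpha$ be interior to $\Theta$.
\begin{itemize}
\item[(i)] The continuous experiments $(P_\theta^T)$ are LAN at $\alpha$, with some information $I(\alpha)\in(0,\infty)$. For $H<\frac12$ we have $I(\alpha)=m_\alpha^2/\lambda_H$.
\item[(ii)] The sampled experiments $(P_\theta^{(n)})$ are LAN at $\alpha$ with the same information $I(\alpha)$ if and only if $T^{1-2H}\Delta^H\to0$.
\item[(iii)] If $H<\frac12$ and this condition holds, then $\wh\alpha_n$ is asymptotically efficient:
\[T^{1-H}(\wh\alpha_n-\alpha)=S_n/I(\alpha)+o_P(1)\overset{\mathcal L}\longrightarrow N\big(0,1/I(\alpha)\big).\]
\end{itemize}
\end{thm}

For $H>\frac12$ we need the following lemma, which is proved in the Appendix.

\begin{lem}\label{meas}
If $H>\frac12$ and $K>0$, then $\G_K\subset\sigma(\bar X_t:|t|\le K+1)$ up to null sets.
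\end{lem}

\begin{proof}[Proof of Theorem \ref{suff}]
We start with a standard observation (cf.\ \cite{LY}). Suppose that an experiment containing the sample is LAN, and that its $S_n$ differs by $o_P(1)$ from a function of the sample. Its likelihood ratios converge in law to a variable of mean one, so they are uniformly integrable. They are therefore approximated in $L^1$ by functions of the sample, and hence by their conditional expectations given any $\sigma$-field containing the sample. So the sampled experiment and all intermediate ones are LAN with the same information.

{\bf Case 1: $H<\frac12$.} Lemma \ref{entropy} with $\lambda=0$ and $\delta=1$ gives $\E|X-m_\alpha|_T^2\le CT=o(\varphi_T^{-2})$. Now \eqref{llr} and \eqref{fund} prove (i), with $S_n=-m_\alpha\varphi_TM_T$. Under \eqref{mesh}, the expansion \eqref{expansion} is (iii). By the observation above, it also proves sufficiency in (ii).

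For necessity, suppose that $T^{1-2H}\Delta^H\ge\varrho>0$ along a subsequence. Take $\delta=\varphi_T$ and $\lambda=\eps\delta$, with $\eps$ small. By \eqref{pis}, $0\le\bar f\le(m_\alpha-c\eps)\delta$. Along the subsequence, \eqref{KL} gives
\[\limsup2\KL\big(P_\alpha^{(n)}\,\big|\,P_{\alpha+\varphi_T}^{(n)}\big)\le\lambda_H^{-1}(m_\alpha-c\eps)^2+C\eps^2/\varrho<I(\alpha)\]
once $\eps$ is small enough. If the sample were LAN with information $I=I(\alpha)$, then by Le Cam's third lemma its log-likelihood ratio would converge to $N(-I/2,I)$ and $N(I/2,I)$ under these two laws. Lower semicontinuity of relative entropy would give $\liminf2\KL\ge I$, a contradiction.

{\bf Case 2: $H>\frac12$.} Here \eqref{mesh} always holds. Enlarge the continuous experiment by revealing $(W_t)_{t\le0}$. By \eqref{mvn} and Girsanov's theorem, the log-likelihood ratio of $\alpha+\delta$ to $\alpha$ becomes $-\delta\int_0^T\chi_tdB_t-\frac12\delta^2\int_0^T\chi_t^2dt$, where
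\[\chi_t=c\int_0^\infty(X_t-X_{t-v})v^{-H-\frac12}dv,\]
$X$ is extended by zero to negative times, and $c$ depends only on $H$. Define $\bar\chi$ in the same way from $\bar X$. The function $\|\chi_t\|_2^2$ is locally integrable, and $\|\chi_t-\bar\chi_t\|_2\to0$ by dominated convergence. The ergodic theorem and the martingale central limit theorem give LAN, with
\[S_n=-T^{-1/2}\int_0^T\bar\chi_t\,dB_t,\qquad I(\alpha)=\E\bar\chi_0^2=c'\int|\xi|^{2H-1}\varsigma(d\xi).\]
Here $\varsigma$ is the spectral measure of $\bar X-m_\alpha$. It is nonzero and, by ergodicity, has no atom at $0$, so $I(\alpha)>0$. It remains to approximate $S_n$ by a function of the sample. Fix $\eps>0$.

{\it Step 1: localization of the score.} There is $k\in C_c^\infty(0,\infty)$, with vanishing moments of orders $0,\dots,p_H+1$, such that $\|\bar\chi_0-\int k(v)\bar X_{-v}dv\|_2\le\eps$. To find it, truncate and smooth the integral defining $\bar\chi_0$, which gives a kernel in $C_c^\infty(0,\infty)$ with integral zero. Then multiply its Fourier transform by $(1-\wh\phi(R\xi))^{p_H+2}$, where $\phi\in C_c^\infty(0,\infty)$ is a probability density. As $R\to\infty$, the change tends to zero in $L^2(\varsigma)$.

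Put $\mathcal N=\int k\,dB$ and $F=\bar X_0\mathcal N$. The stochastic Fubini theorem gives
\[\int_0^T(k*\bar X)_t\,dB_t=\int_0^TF\circ\vartheta_s\,ds+O(1)\quad\text{in }L^2.\]
The map $s\mapsto F\circ\vartheta_s$ is continuous in $L^2$. Its values at sufficiently distant times are orthogonal, since $\mathcal N$ is independent of $\F_0$. So the last integral differs from its Riemann sum by $o(\sqrt T)$, and
\begin{equation}\label{score}
\limsup_n\Big\|S_n+T^{-1/2}\Delta\sum_{i<n}F\circ\vartheta_{i\Delta}\Big\|_2\le\eps .
\end{equation}

We can write $\mathcal N=\int\tilde k\,dW$ with $\tilde k(t)=-c\int_t^\infty(v-t)^{\frac12-H}k'(v)dv$. The vanishing moments give $|\tilde k(t)|\le C_k(1+|t|)^{-p_H-3}$. Also $\int\tilde k=0$, since the Fourier transform of $\tilde k$ has modulus $c|\xi|^{H-\frac12}|\wh k(\xi)|$. With Lemma \ref{coal}, the decay of $\tilde k$ gives $\|F-\E[F|\G_\ell]\|_2=O(\ell^{-p_H-1})$. Hence $\|F-\E[F|\G_K]\|_*\to0$ as $K\to\infty$. Since $\mathcal N$ is independent of $\F_0$, we have $\E F=0$, and Gaussian integration by parts gives
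\[\E FM_j^{(\ell)}=j\,\E[\mathcal NM^{(\ell)}]\,\E[\bar X_0M^{(\ell)}_{j-1}]\longrightarrow j\,\Lambda_{j-1}(\bar X_0)\int\tilde k=0,\qquad1\le j\le j_H.\]
Thus $\Lambda_j(F)=0$ for $0\le j\le j_H$.

{\it Step 2: passage to the sample.} By Lemma \ref{meas}, each element of $L^4(\G_K)$ is an $L^4$ limit of bounded continuous functions of finitely many $\bar X_t$, $|t|\le K+1$. For small $\Delta$ we may move these times to the grid. By Lemma \ref{cov}(a), the approximation also holds for $\|\cdot\|_*$.

Apply this to $\E[F|\G_K]$, with $K$ large, and to the Wick powers $U_0,\dots,U_{j_H}$ of $W_1$. Since $\Lambda_j(U_l)=j!\,1_{\{j=l\}}$, the corresponding matrix for close approximants of the $U_l$ has a bounded inverse, by \eqref{Lam}. The approximant of $F$ has small values of $\Lambda_j$, and we cancel them by subtracting a small linear combination of the approximants of the $U_l$. For all small $\Delta$ this gives a function $F^\Delta$ of $(\bar X_{i\Delta})_{|i\Delta|\le K+1}$ such that
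\[\|F-F^\Delta\|_*\le\eps,\qquad\Lambda_j(F-F^\Delta)=0\quad(0\le j\le j_H).\]
By Lemma \ref{cov}(b), replacing $F$ by $F^\Delta$ in \eqref{score} costs at most $C\eps$, where $C$ depends only on $H$. Discarding the indices with $i\Delta\notin[T^{1/4},T-K-1]$ costs $o(1)$. By Lemma \ref{coal}, with probability tending to one the remaining terms do not change when $\bar X$ is replaced by $X$. They are then functions of the sample. Letting $\eps\to0$ slowly and applying the initial observation proves (i) and (ii).
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{cov}]
(a) We may take $\ell\ge2K$. Let $F'$ be the same function, evaluated on the solution started from $0$ at time $-\ell$. It is $\G_\ell$-measurable, and $F'=F$ if $\bar X$ has a zero in $[-\ell,-K]$. By Lemma \ref{coal}, this fails with probability at most $\epsilon:=C\ell^{-4p_H}$. For $R=\|F\|_4\epsilon^{-1/4}$,
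\[\|F-F'1_{\{|F'|\le R\}}\|_2\le\|F\|_4^2/R+2R\epsilon^{1/2}=3\|F\|_4\epsilon^{1/4}.\]

(b) Let $\gamma_0=\min\{3-2H,(j_H+1)(2-2H)\}>1$. Choose $\kappa\in(0,1)$ with $\gamma:=(1-\kappa)\gamma_0\in(1,2)$, and fix an integer $p_H\ge j_H+2/\kappa$. We may assume that $\|F\|_*=1$ and that $d$ is large. Put $\ell=d^\kappa$ and $D=d/\ell$. Replacing $F$ by $\E[F|\G_\ell]$ changes the covariance by $O(d^{-2})$.

Let $f_j$ be the chaos kernels of $\E[F|\G_\ell]$ over the Gaussian space of $W|_{[-\ell,\ell]}$. Define an operator $\mathsf R$ on this space by $\langle U,\mathsf RU'\rangle=\E[U\cdot U'\circ\vartheta_d]$. The new covariance is $\sum_jj!\langle f_j,\mathsf R^{\otimes j}f_j\rangle$. After rescaling to $[-1,1]$, the kernel of $\mathsf R$ on step functions is $H(2H-1)(D+t-s)^{2H-2}$. It differs from the constant $H(2H-1)D^{2H-2}$ by $O(D^{2H-3})$ in $C^4([-1,1]^2)$. The spectral formula for $W$ gives $|\int\phi\psi|\le C\|\psi\|_{C^2}\|\int\phi\,dW\|_2$ for step functions $\phi$ on $[-1,1]$. Applying this in each variable, we obtain in operator norm
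\[\mathsf R=\varrho\,\mathsf e\otimes\mathsf e+O(D^{2H-3}),\qquad\mathsf e=M^{(\ell)}/\|M^{(\ell)}\|_2,\quad|\varrho|\le CD^{2H-2}.\]
The terms with $j>j_H$ sum to at most $\|\mathsf R\|^{j_H+1}$. Each term with $j\le j_H$ is at most $C\langle f_j,\mathsf e^{\otimes j}\rangle^2+CD^{2H-3}$ in absolute value, and $\langle f_j,\mathsf e^{\otimes j}\rangle=O(\ell^{j_H-p_H})=O(d^{-2})$ by \eqref{Lam}. The total is $O(D^{-\gamma_0}+d^{-2})=O(d^{-\gamma})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{meas}]
First let $X=W+L$ be the reflection of $W$ started from $0$, and let $1\le a<b$. We show that $L_b-L_a$ is a.s.\ a function of $X|_{[a-1,b]}$. Fix a smooth nonincreasing $\phi$ on $[0,\infty)$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$, and put $\phi_\eps=\phi(\cdot/\eps)$. The chain rule for Young integrals gives
\begin{equation}\label{young}
\Big|L_b-L_s+\int_s^b\phi_\eps(X_t)\,dW_t\Big|\le\eps,\qquad0\le s\le b.
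\end{equation}
Let $v_t$ be the time elapsed at $t$ since the last zero of $X$. The minimum of $W$ on $[0,t]$ is a.s.\ attained only at $t-v_t$ \cite[Lemma 2.6]{KP}. So the derivative of $X_t$ in a continuous direction $\psi$ is $\psi(t)-\psi(t-v_t)$. Put
\[A^\eps=H\int_a^b|\phi_\eps'(X_t)|\,v_t^{2H-1}dt .\]
Let $U$ be a smooth cylindrical functional of $W$, bounded together with its derivatives. Replace $dW_t$ by $\delta^{-1}(W_{t+\delta}-W_t)dt$, integrate by parts in the Gaussian space, and let $\delta\to0$. This gives
\[\E\Big[U\int_a^b\phi_\eps(X_t)dW_t\Big]=-\E[UA^\eps]+O\Big(\int_a^bP(X_t\le\eps)\,dt\Big).\]
By Molchan's theorem \cite{Mol}, $P(X_t\le\eps)=\eps^{(1-H)/H+o(1)}$ uniformly on $[a,b]$. So \eqref{young} yields
\begin{equation}\label{weak}
\E[UA^\eps]\longrightarrow\E[U(L_b-L_a)].
\end{equation}

Put $r_\eps=\eps^{1/(2H)}$, and let $\tilde A^\eps$ be the part of $A^\eps$ coming from $\{v_t\le r_\eps\}$. For $r_\eps\le r\le t$, let $\psi(u)=\eps r^{-2H}\E W_uW_r$. This function is nonnegative, is at least $\eps$ on $[r,t]$, and has Cameron-Martin norm $\eps r^{-H}\le1$. On $\{0<X_t\le\eps,\ v_t>r\}$, the fractional Brownian motion $u\mapsto W_t-W_{t-u}$ stays at or below $\eps$ on $[0,t]$, while its sum with $\psi$ does not. The Cameron-Martin formula and H\"older's inequality give
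\[P(X_t\le\eps,\ v_t>r)\le C\eps r^{-H}P(X_t\le\eps)^{4/5}\le C\eps r^{-H}\eps^{3(1-H)/(4H)}.\]
Summing over $r=2^jr_\eps$, we get $\E(A^\eps-\tilde A^\eps)\le Cr_\eps^{H-1}\eps^{3(1-H)/(4H)}\to0$.

Next we bound $\tilde A^\eps$ in $L^2$. Write $\tilde A^\eps[s,t]$ for the contribution of $[s,t]\cap[a,b]$, and fix $s\in[a,b]$. We have $\tilde A^\eps[s,s+2r_\eps]\le Cr_\eps^{2H}/\eps=C$. By \eqref{mvn}, the increments of $W$ given $\F_s$ have the covariance density
\[\rho(t,v)=c\int_s^v(t-y)^{H-\frac32}(v-y)^{H-\frac32}dy\ge0,\qquad s<v<t.\]
It is at least $c(t-v)^{2H-2}$ when $v-s\ge t-v$. Repeat the integration by parts conditionally on $\F_s$, with $U=1$, and use \eqref{young}. This gives
\begin{align*}
c\,\E\big[\tilde A^\eps[s+2r_\eps,b]\,\big|\,\F_s\big]&\le\E\Big[\int_s^b|\phi'_\eps(X_t)|\int_{(t-v_t)\vee s}^t\rho(t,v)\,dv\,dt\,\Big|\,\F_s\Big]\\
&\le\E[L_b|\F_s]+\eps+\int_0^b|\mu_s'(t)|\,dt .
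\end{align*}
Here $\mu_s'(t)=c\int_0^\infty(t+v)^{H-\frac52}(B_s-B_{s-v})dv$. Fix $0<\kappa<1-H$. There is $U_*\in L^2$ such that $|B_s-B_{s-v}|\le U_*\max(v^{\frac12-\kappa},v^{\frac12+\kappa})$ for all $s\in[a,b]$ and $v>0$. Hence $|\mu_s'(t)|\le CU_*t^{H-1-\kappa}$ on $(0,b]$, and the last integral is at most $CU_*$. Garsia's lemma shows that $\tilde A^\eps$ is bounded in $L^2$.

It now follows from \eqref{weak} that $\tilde A^\eps\to L_b-L_a$ weakly in $L^2$. Each $\tilde A^\eps$ is a function of $X|_{[a-1,b]}$, and a closed subspace is weakly closed. This proves the claim for reflected fractional Brownian motion.

By the equivalence of the laws $P_\alpha^T$, the claim also holds for the RFOU process started from $0$. Start that process at time $-\ell$. By Lemma \ref{coal}, with probability tending to one as $\ell\to\infty$ it agrees with $\bar X$ on $[-K-1,K+1]$, and then so do the increments of the two regulators. So the increments of the regulator of $\bar X$ on $[-K,K]$ are limits in probability of functions of $\bar X|_{[-K-1,K+1]}$. The state equation then determines $W$ on $[-K,K]$.
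\end{proof}

\end{document}
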